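# Stable Pricing for Submodular Valuations: A Sharp Threshold at $1-\kappa/e$

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller prices $m$ indivisible items and assigns them to buyers with monotone submodular valuations. The outcome is $\alpha$-stable if no buyer prefers another bundle once the value of that bundle is multiplied by $\alpha$. We determine how much stability can be computed efficiently when budgets are unlimited and every valuation has total curvature at most $\kappa$.

A $(1-\kappa/e)$-stable outcome that sells every item always exists, with profit at least $0.23$ times the optimal welfare. A randomized polynomial-time algorithm attains these bounds up to any $\varepsilon>0$, using only value queries. In particular, every submodular market is within a factor $e/(e-1)$ of a market with a Walrasian equilibrium. This answers a question of Babaioff, Dobzinski and Oren.

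The threshold is sharp for every fixed $\kappa>0$ when the number of buyers is part of the input. For fixed $\varepsilon,\eta>0$, finding a $(1-\kappa/e+\varepsilon)$-stable outcome with even an $m^{\eta-1}$ fraction of the optimal welfare is NP-hard and needs $2^{m^{\Omega(1)}}$ value queries. This holds even if items may be left unsold and an exact Walrasian equilibrium exists.

We also obtain constant stability and profit guarantees for multiple buyers with budgets, provided that no single item is worth more to a buyer than his budget.

## 1 Introduction

### 1.1 Background and motivation

The simplest way to sell indivisible items is to put a price on each of them. Prices and an assignment are *stable* if every buyer receives a bundle of maximum utility. A stable pair that sells all items is a *Walrasian equilibrium*. Such an equilibrium exists for gross substitutes valuations (Kelso and Crawford 1982), but may fail to exist for submodular valuations. Leaving items unsold is not a remedy: with two submodular buyers and $m$ items, every stable pair may lose a factor $\Omega(\sqrt m)$ in welfare (Feldman, Gravin and Lucier 2015).

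Maehara, Kawase, Sumita, Tono and Kawarabayashi (2017) studied profit maximization under a relaxed condition, $\alpha$-stability. For submodular valuations of curvature at most $\kappa$, they compute a $(1-\kappa)$-stable pair that earns a $1-\kappa$ fraction of the optimal stable profit. Both bounds vanish at $\kappa=1$, which is the usual case for coverage and budget-additive valuations.

This leaves two questions. Can stable prices with good profit be found, approximately, without any bound on the curvature? And how close to exact stability can an efficient seller come, if he is prepared to give up profit for it?

### 1.2 Our contributions

We answer both questions for unlimited budgets. Let $\mathrm{OPT}$ be the optimal welfare, which bounds the profit of every $\alpha$-stable pair.

Our first result is that every market with monotone submodular valuations has a $(1-\kappa/e)$-stable pair that sells all items (Theorem 4). Its welfare is at least $(1-\kappa/e)\,\mathrm{OPT}$, and its profit is at least
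$$\Big(1-\kappa+\frac{e-1}{e^2}\kappa^2\Big)\mathrm{OPT}\ \ge\ 0.23\,\mathrm{OPT}.$$
A randomized algorithm attains all three bounds up to $\varepsilon$ in polynomial time with value queries (Theorem 5). Thus a $(1-1/e)$-approximate Walrasian equilibrium exists with no assumption on curvature, and the guarantee holds for each buyer separately.

Our second result is that a seller cannot exceed $1-\kappa/e$ by giving up profit (Theorem 3). For fixed $\kappa>0$ and an unbounded number of buyers, the fraction of $\mathrm{OPT}$ that can be guaranteed efficiently falls from a constant to below $m^{\eta-1}$, for every $\eta>0$, as soon as the required stability passes this threshold. The hard markets have exact Walrasian equilibria with high profit, so the obstacle is purely computational.

Finally, Maehara et al. asked for an algorithm for multiple buyers with limited budgets. When no single item is worth more to a buyer than his budget, we find a $(1/3-\varepsilon)$-stable pair that earns at least a $1/5-\varepsilon$ fraction of the optimal stable profit (Theorem 7). We do not claim that these two constants are tight.

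The proofs are in the Appendix.

### 1.3 Related work

Profit maximization under stability, also called envy-free pricing, was studied for unit-demand and single-minded buyers by Guruswami et al. (2005). For richer valuations, one can recover half of the optimal welfare by pricing bundles (Feldman, Gravin and Lucier 2016). One can also do so for submodular buyers by allowing them only to add items (Fu, Kleinberg and Lavi 2012).

The closest earlier existence result is due to Babaioff, Dobzinski and Oren (2018). They define the *distance to equilibrium* of a market as the least factor by which valuations must be perturbed for a Walrasian equilibrium to exist. They prove that it is at most $2$ for submodular valuations, and ask whether this can be improved. Their proof uses exact local optima of the welfare, which they show are hard to compute. We obtain $e/(e-1)$ (Corollary 6), and we approach this factor in polynomial time.

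Up to a rescaling of prices, $\alpha$-stable pairs that sell all items are the biased equilibria that Roughgarden, Talgam-Cohen and Vondrák (2017) used for valuations close to certain gross substitutes classes. Daskalakis and Syrgkanis (2016) study a similar inequality on average over repeated auctions. Duguet et al. (2025) relate the *sum* of the buyers' regrets to integrality gaps. Our condition concerns every buyer in a single integral outcome.

Welfare alone can be approximated within $1-1/e$ (Vondrák 2008), and within $1-\kappa/e-\varepsilon$ (Sviridenko, Vondrák and Ward 2017). We use the potential function of Filmus and Ward (2014), with the linear part split off as by Sviridenko et al. Lemma 1(a) is their local search inequality, written for separate insertions and deletions instead of swaps. What we add is that the marginals of this potential are prices that satisfy all buyers simultaneously.

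If all items must be sold, hardness above $1-1/e$ follows from the hardness of welfare maximization (Mirrokni, Schapira and Vondrák 2008). That argument says nothing about a seller who may withhold items. Theorem 3 needs a new reduction, which starts from hard instances of the kind constructed by Nemhauser and Wolsey (1978) and Feige (1998).

## 2 Preliminaries

### 2.1 Submodular function and curvature

Let $V$ be a set of $m$ items. For $f:2^V\to\mathbb R$, write $f(x\mid X)=f(X\cup x)-f(X)$. Unless stated otherwise, a valuation satisfies $f(\emptyset)=0$ and is *monotone submodular*: $f(x\mid X)\ge f(x\mid Y)\ge0$ whenever $X\subseteq Y$.

The (total) *curvature* of $f$ is the least $\kappa\in[0,1]$ such that $f(x\mid V\setminus x)\ge(1-\kappa)f(x)$ for all $x$. Maehara et al. state their bounds with a size-dependent curvature $\kappa(s)\le\kappa$, which can be smaller when few items are sold. Our comparisons with their bounds refer to total curvature. We put
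$$\alpha_\kappa=1-\frac{\kappa}{e},\qquad \rho_\kappa=1-\kappa+\frac{\kappa}{e}.$$

### 2.2 Optimal pricing problem

Each buyer $i\in N=\{1,\dots,n\}$ has a valuation $f_i$ of curvature $\kappa_i\le\kappa$. Budgets are unlimited except in Appendix A. An *assignment* $\mathbf X=(X_1,\dots,X_n)$ consists of disjoint bundles. Its *welfare* is $\sum_i f_i(X_i)$, and $\mathrm{OPT}$ is the maximum welfare. For prices $p$, let $p(X)=\sum_{x\in X}p(x)$. Unsold items may have price $+\infty$. The *profit* is $\sum_ip(X_i)$.

Following Maehara et al., the pair $(p,\mathbf X)$ is *$\alpha$-stable* if
$$f_i(X_i)-p(X_i)\ \ge\ \alpha f_i(Y)-p(Y)\qquad(i\in N,\ Y\subseteq V).\tag{1}$$
Taking $Y=\emptyset$ shows that no buyer pays more than his value, so the profit is at most the welfare. The pair *clears the market* if all items are assigned and $p\ge0$.

The optimal pricing problem asks for a $1$-stable pair of maximum profit. An algorithm must output both the prices and the assignment. In the oracle model it accesses valuations by *value queries* $f_i(X)$, and arithmetic has unit cost.

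### 2.3 Application

In the advertising model of Maehara et al., items are channels, and channel $x$ wins customer $w$ for advertiser $i$ with probability $q_i(x,w)$. The valuations are
$$f_i(X)=\gamma_i\sum_{w}\Big(1-\prod_{x\in X}\big(1-q_i(x,w)\big)\Big).\tag{2}$$
The threshold is the same in this explicit model. Our algorithm becomes deterministic, and the NP-hardness holds with all $q_i(x,w)\in\{0,1\}$.

## 3 Single buyer

We first define what one buyer bids for an item. Let $R_t(X)$ contain each element of $X$ independently with probability $t$. For a valuation $f$, the *bid* for $x$ of a buyer who holds $X$ is
$$b(x,X)=\frac1e\,f(x\mid V\setminus x)+\int_0^1e^{t-1}\,\mathbb E\big[f(x\mid R_t(X\setminus x))\big]\,dt.\tag{3}$$
The weights in (3) sum to one. Hence the bid is the expected marginal value of $x$ with respect to a random set that is easy to sample, and $0\le b(x,X)\le f(x)$. Write $b(Y,X)=\sum_{y\in Y}b(y,X)$.

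The next lemma says that any bundle is approximately demanded when its holder's bids are used as prices.

**Lemma 1.** Let $f$ have curvature at most $\kappa$. For all $X,Y\subseteq V$:

(a) $f(X)-b(X,X)\ge\alpha_\kappa f(Y)-b(Y,X)$.

(b) $\rho_\kappa f(X)\le b(X,X)\le f(X)$.

Moreover, (c) there is a set function $\Phi$ with $\Phi(\emptyset)=0$ such that $b(x,X)=\Phi(X\cup x)-\Phi(X\setminus x)$ for all $x$ and $X$.

For $\kappa=1$, the buyer pays at least a $1/e$ fraction of his value. No larger fraction can be guaranteed at stability $1-1/e$, as the harmonic valuation considered by Maehara et al. shows.

**Lemma 2.** For a single buyer with $f(X)=\sum_{j=1}^{|X|}1/j$, every $\alpha$-stable pair with $0<\alpha\le1$ has profit at most $(1-\alpha+o(1))\,\mathrm{OPT}$ as $m\to\infty$.

## 4 Multiple buyers

We begin with the limit on stability. With one buyer, any bundle can be made exactly stable by withholding the other items and charging marginal values (Maehara et al. 2017). With many buyers, the items sold to one buyer remain visible to all the others.

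**Theorem 3.** Fix $\kappa\in(0,1]$, $\alpha\in(\alpha_\kappa,1]$ and $\eta\in(0,1)$. Consider markets with $n\le2m+1$ buyers of curvature at most $\kappa$ that have a Walrasian equilibrium of profit at least $\mathrm{OPT}/3$. The task is to find an $\alpha$-stable pair, not necessarily clearing the market, with welfare at least $m^{\eta-1}\mathrm{OPT}$.

(a) A randomized algorithm that succeeds with probability $2/3$ needs $2^{m^{\Omega(1)}}$ value queries, for infinitely many $m$.

(b) The task is NP-hard for valuations of the form (2) with all $q_i(x,w)\in\{0,1\}$.

Since profit is at most welfare, the same bounds hold for profit. In particular, the exact optimal pricing problem is hard to approximate within $m^{1-\eta}$ under any fixed positive bound on the curvature.

The reduction uses a small population of test buyers, each tuned to one price level. At his level, a test buyer can be satisfied only by a bundle that is hard to find. Hashing ensures that some such buyer has an excellent bundle among the cheapest items, whichever items the seller makes cheapest. The seller must therefore price almost all items above every test level, and at those prices almost nothing sells.

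At the threshold itself, the whole market can be cleared.

**Theorem 4.** Every market with monotone submodular valuations of curvature at most $\kappa$ has a market-clearing pair $(p,\mathbf X)$ such that, for every buyer $i$ and every $Y\subseteq V$,
$$f_i(X_i)-p(X_i)\ge\alpha_{\kappa_i}f_i(Y)-p(Y)\qquad\text{and}\qquad p(X_i)\ge\rho_{\kappa_i}f_i(X_i).$$
Its welfare is at least $\alpha_\kappa\mathrm{OPT}$, and its profit is at least $\alpha_\kappa\rho_\kappa\mathrm{OPT}$.

Each buyer's guarantee depends only on his own curvature. For example, additive buyers receive exactly optimal bundles. The profit factor is $\alpha_\kappa\rho_\kappa=1-\kappa+(e-1)\kappa^2/e^2$. By Lemma 2, at $\kappa=1$ it is within a factor $1-1/e$ of the best fraction of $\mathrm{OPT}$ possible at this stability.

The pair is obtained by passing items to higher bidders. To make this process efficient, Algorithm 1 uses a small reserve price. The reserve turns additive errors into relative ones, which protects buyers whose values are very small. Let $b_i$ be the bid (3) for $f_i$, and let $\mu=\max_{i,x}f_i(x)$. We assume $\mu>0$, since otherwise zero prices suffice.

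> **Algorithm 1: Pricing algorithm for multiple buyers**
>
> 1. Set $\xi=\varepsilon/3$, $r=\xi\mu/(4nm)$ and $\theta=\xi r/5$. Add a dummy buyer $0$ with $b_0\equiv r$. Let $X_0=V$, and let $X_i=\emptyset$ for $i\in N$.
> 2. For all $i\in N\cup\{0\}$ and $x\in V$, compute an estimate $\tilde b_i(x)$ of $b_i(x,X_i)$ with error at most $\theta$.
> 3. If $\tilde b_i(x)>\tilde b_j(x)+3\theta$ for some $i,j$ and $x\in X_j$, move $x$ to $X_i$ and go to step 2.
> 4. Set $p(x)=(1-\xi)^2\big(\tilde b_j(x)+4\theta\big)$ for each $j$ and $x\in X_j$.
> 5. Add $X_0$ to the bundle of a buyer $i\in N$ with largest $f_i(X_i)$. Return $(p,\mathbf X)$.

**Theorem 5.** Let $\varepsilon,\zeta\in(0,1/2)$. For monotone submodular valuations of curvature at most $\kappa$, Algorithm 1 can be implemented with value queries in time polynomial in $n$, $m$, $1/\varepsilon$ and $\log(1/\zeta)$. With probability at least $1-\zeta$, it returns a market-clearing $(\alpha_\kappa-\varepsilon)$-stable pair with welfare at least $(\alpha_\kappa-\varepsilon)\mathrm{OPT}$ and profit at least $(\alpha_\kappa\rho_\kappa-\varepsilon)\mathrm{OPT}$. For valuations of the form (2), it can be made deterministic.

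Theorem 4 also bounds the distance to equilibrium.

**Corollary 6.** For monotone submodular $f_1,\dots,f_n$ of curvature at most $\kappa$, there are monotone valuations $f_i'$ with $f_i\le f_i'\le\frac{e}{e-\kappa}f_i$ that admit a Walrasian equilibrium.

As in the definition of Babaioff et al., the $f_i'$ are not required to be submodular.

## 5 Conclusion

For unlimited budgets, $1-\kappa/e$ is the threshold for efficiently computable stability. Below it, the seller can clear the market and earn a constant fraction of the optimal welfare. Above it, he cannot guarantee even an $m^{\eta-1}$ fraction.

Three questions remain. First, our hardness result is computational, and market-clearing pairs with stability above $1-1/e$ might always exist. Second, the best profit guarantee at stability $1-1/e$ lies between $(e-1)/e^2$ and $1/e$ times $\mathrm{OPT}$. Third, we do not know the threshold for limited budgets.

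## Appendix A: Extension to limited budgets

Suppose that buyer $i$ has a finite budget $B_i>0$. A pair is now $\alpha$-stable if $p(X_i)\le B_i$ for all $i$, and (1) holds whenever $p(Y)\le B_i$. Its profit is at most the optimal liquid welfare
$$\mathrm{OPT}_B=\max_{\mathbf X}\sum_i\min\{B_i,f_i(X_i)\}.$$

Some restriction is needed to compete with this benchmark. If two buyers with budget $1$ value a single item at $2/\alpha$, then no $\alpha$-stable pair sells it.

**Theorem 7.** Suppose that the valuations are monotone submodular and that $f_i(x)\le B_i$ for all $i$ and $x$. For $\varepsilon\in(0,1/5)$, a $(1/3-\varepsilon)$-stable pair with profit at least $(1/5-\varepsilon)\mathrm{OPT}_B$ can be found deterministically, with value queries, in time polynomial in $n$, $m$ and $1/\varepsilon$.

*Proof.* Let $r=\varepsilon\mu/(3m)$ and $\theta=\varepsilon r/2$. A dummy buyer $0$ initially holds all items and always bids $c_0(x)=r$. With $v_i=f_i(X_i)$ and $B_i/0=\infty$, buyer $i$ bids
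$$c_i(x)=\begin{cases}f_i(x\mid X_i\setminus x)\cdot\min\{1/2,\ B_i/v_i\},&x\in X_i,\\ f_i(x\mid X_i)\cdot B_i/(v_i+2B_i),&x\notin X_i.\end{cases}$$
While some bid for an item exceeds its holder's bid by more than $\theta$, move the item to that bidder.

*Running time.* Let $\psi_i(z)=\int_0^z\min\{1/2,\,B_i/(y+B_i)\}\,dy$, a concave function. Every marginal value of $f_i$ is at most $B_i$. Hence adding $x$ increases $\psi_i(v_i)$ by at least $c_i(x)$, and removing $x$ decreases it by at most $c_i(x)$. Each move therefore increases $r|X_0|+\sum_i\psi_i(v_i)$ by more than $\theta$. This quantity lies in $[0,m\mu]$, so there are at most $6m^2/\varepsilon^2$ moves.

*Prices.* At termination, price each item at its holder's bid, and leave $X_0$ unsold. Submodularity gives $\sum_{x\in X_i}f_i(x\mid X_i\setminus x)\le v_i$, so
$$p(X_i)\le\pi_i:=\min\{v_i/2,\ B_i\}.$$
Raise one price in each nonempty $X_i$, $i\in N$, until $p(X_i)=\pi_i$. Every price is at least $r-\theta\ge r/2$, so $c_i(x)\le p(x)+\theta\le(1+\varepsilon)p(x)$. For every $Y$, it follows that
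$$f_i(Y)\le v_i+\sum_{y\in Y\setminus X_i}f_i(y\mid X_i)\le(1+\varepsilon)\Big(v_i+\big(2+v_i/B_i\big)p(Y)\Big).\tag{4}$$

*Stability.* If $p(Y)\le B_i$, then (4) gives
$$\frac{f_i(Y)}{3(1+\varepsilon)}-p(Y)\le\frac{v_i+(v_i/B_i-1)p(Y)}{3}\le\frac{\max\{v_i,\ 2v_i-B_i\}}{3}.$$
The last expression is at most $v_i/2$ when $v_i\le2B_i$, and at most $v_i-B_i$ when $v_i\ge2B_i$. In both cases it is at most the utility $v_i-\pi_i$.

*Profit.* Let $(O_i)$ attain $\mathrm{OPT}_B$, and let $P=\sum_i\pi_i$. If $v_i\ge B_i$, then $B_i\le2\pi_i$. Otherwise $v_i=2\pi_i$, and (4) gives $f_i(O_i)\le(1+\varepsilon)(2\pi_i+3p(O_i))$. Since $p(V)\le P+rm$, we obtain
$$\mathrm{OPT}_B\le(1+\varepsilon)(5P+\varepsilon\mu).$$
As $\mu\le\mathrm{OPT}_B$, this yields $5P\ge(1-2\varepsilon)\mathrm{OPT}_B$. ∎

## Appendix B: Omitted results and proofs

### Proof of Lemma 1

Let $\ell(X)=\sum_{x\in X}f(x\mid V\setminus x)$ and $g=f-\ell$. Then $g$ is monotone submodular. Also $g\le\kappa f$, because $\ell(X)\ge(1-\kappa)\sum_{x\in X}f(x)\ge(1-\kappa)f(X)$. Since $\int_0^1e^{t-1}dt=1-1/e$, we can rewrite (3) as
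$$b(x,X)=\ell(x)+\int_0^1e^{t-1}\,\mathbb E\big[g(x\mid R_t(X\setminus x))\big]\,dt.$$

Put $\varphi(t)=\mathbb E[g(R_t(X))]$ and $I=\int_0^1e^{t-1}\varphi(t)\,dt$. Differentiating in each inclusion probability gives $\varphi'(t)=\sum_{x\in X}\mathbb E[g(x\mid R_t(X\setminus x))]$. Integration by parts then gives
$$b(X,X)=\ell(X)+\int_0^1e^{t-1}\varphi'(t)\,dt=f(X)-I.\tag{5}$$
Since $0\le I\le(1-1/e)g(X)\le(1-1/e)\kappa f(X)$, part (b) follows.

For every set $R$, monotonicity and submodularity give
$$\sum_{y\in Y}g(y\mid R\setminus y)\ge\sum_{y\in Y}g(y\mid R)\ge g(Y\cup R)-g(R)\ge g(Y)-g(R).$$
Take $R=R_t(X)$, so that $R\setminus y$ is distributed as $R_t(X\setminus y)$. Taking expectations and integrating against $e^{t-1}$, we get
$$b(Y,X)\ge\ell(Y)+(1-1/e)g(Y)-I=f(Y)-g(Y)/e-I\ge\alpha_\kappa f(Y)-I.$$
Together with (5), this proves (a).

For (c), take the Filmus–Ward potential of $g$ plus the linear part:
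$$\Phi(X)=\ell(X)+\int_0^1\frac{e^{t-1}}{t}\,\mathbb E[g(R_t(X))]\,dt.$$
The integral converges because $\mathbb E[g(R_t(X))]\le t\sum_{x\in X}g(x)$. The claim follows from
$$\mathbb E[g(R_t(X\cup x))]-\mathbb E[g(R_t(X\setminus x))]=t\,\mathbb E[g(x\mid R_t(X\setminus x))].\qquad∎$$

### Proof of Lemma 2

Write $H_s=\sum_{j\le s}1/j$ and $L=\lceil H_m\rceil$. Suppose that $s$ items are sold for a total of $P>0$. Then $P\le H_s$. If $s<L$, this gives $P=o(H_m)$.

Otherwise let $Y$ consist of the $\lfloor s/L\rfloor\ge s/(2L)$ cheapest sold items. Then $p(Y)\le P/L\le1$ and $f(Y)\ge H_s-\ln(2L)$. By (1),
$$P\le H_s-\alpha f(Y)+p(Y)\le(1-\alpha)H_m+\ln(2L)+1.$$
Since $\mathrm{OPT}=H_m$, the lemma follows. ∎

### The reduction for Theorem 3

By decreasing $\kappa$ slightly, we may assume that it is rational. Write $\rho=\rho_\kappa$. Fix a rational $\delta\in(0,1/4]$ with $\alpha>\alpha_\kappa+3\delta$, and an integer $d\ge\max\{6,5/\eta\}$.

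A *gadget* consists of an integer $k\ge2$ and a monotone submodular function $g$ on $U=\{0,\dots,M-1\}$, where $M\ge k$, $g(\emptyset)=0$, and $g(u)\le1$ for all $u\in U$. The gadget is *planted* if some $O\subseteq U$ satisfies $|O|=k$ and $g(O)\ge(1-\delta)k$. A set $T\subseteq U$ is *exceptional* if
$$g(T)>\frac{|T|}{e}+\Big(1-\frac2e+\delta\Big)k.$$
From a gadget we construct a market of size polynomial in $M$.

**Items.** Let $L$ be the least integer with $(1+\delta)^{-L}\le1/6$, and let $s=3M^2$. Let $Q$ be the least prime that is at least $\max\{ds^2,\ 10(L+3)/\delta\}$. The items are the $m=Q^d$ polynomials of degree less than $d$ over $\mathbb F_Q$.

Let $\Sigma$ be the standard hash family of maps $\sigma:V\to U$ given by
$$\sigma(x)=\big((a\,x(z)+c)\bmod Q\big)\bmod M\qquad(a,c,z\in\mathbb F_Q,\ a\ne0).$$
Under each such map, every $u\in U$ has at least $Q^{d-1}$ preimages.

**Lemma 8.** For every set $Z$ of $s$ items, some $\sigma\in\Sigma$ satisfies $\sigma(Z)=U$.

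*Proof.* Two distinct items agree at fewer than $d$ points, and $d\binom s2<Q$. So there is a $z$ at which the values $x(z)$, $x\in Z$, are distinct. For uniformly random $(a,c)\in\mathbb F_Q^2$, the values $a\,x(z)+c$ are then uniform and pairwise independent.

Fix $u\in U$. The number of items of $Z$ mapped to $u$ has mean at least $s/(2M)$, and its variance is at most its mean. By Chebyshev's inequality, it is zero with probability at most $2M/s=2/(3M)$. By a union bound, some $(a,c)$ misses no $u$. This pair has $a\ne0$, since $M\ge2$. ∎

**Buyers.** For each $\sigma\in\Sigma$ and each $\lambda\in\Lambda=\{(1+\delta)^{-j}:0\le j\le L\}$, create $s+1$ *test buyers* with valuation
$$f(X)=\lambda\big((1-\kappa)|X|+\kappa\,g(\sigma(X))\big).$$
This function is monotone submodular. The marginal value of a new item lies in $[\lambda(1-\kappa),\lambda]$, so the curvature is at most $\kappa$. We write $(\lambda_i,\sigma_i)$ for the parameters of test buyer $i$. Since $(s+1)k\le s^2\le Q$, the number $n_0$ of test buyers satisfies
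$$n_0k\le(L+1)Q^4\le Q^5.\tag{6}$$

Also create $m+1$ additive buyers who value every item at $r=1-2\kappa/3$. Note that $\max\{1/3,\,1-\kappa\}\le r\le\rho$. We have $n\le2m+1$ and $m/3\le\mathrm{OPT}\le m$.

**Lemma 9.** The market has a Walrasian equilibrium of profit at least $\mathrm{OPT}/3$.

*Proof.* Price every item at $r$. A test buyer's utility for $X$ is
$$\lambda\kappa\,g(\sigma(X))-\big(r-\lambda(1-\kappa)\big)|X|,$$
where $r-\lambda(1-\kappa)\ge0$. Hence there is a set $T\subseteq U$ such that every bundle consisting of one preimage of each element of $T$ is optimal for him. Every element has at least $Q^{d-1}\ge n_0$ preimages under each map in $\Sigma$. The earlier test buyers use at most $(n_0-1)M$ items in total, and $n_0M\le(L+1)Q^4\le Q^{d-1}$ because $(s+1)M\le Q$. So these bundles can be chosen one after another to be disjoint.

Give the remaining items to an additive buyer, who is indifferent among all bundles. The profit is $rm\ge\mathrm{OPT}/3$. ∎

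**Lemma 10.** Suppose that the gadget is planted. If an $\alpha$-stable pair has welfare at least $m^{\eta-1}\mathrm{OPT}$, then $\sigma_i(X_i)$ is exceptional for some test buyer $i$.

*Proof.* Let $(p,\mathbf X)$ be $\alpha$-stable, and suppose that no $\sigma_i(X_i)$ is exceptional. Since $|\sigma_i(X_i)|\le|X_i|$, every test buyer satisfies
$$f_i(X_i)\le\lambda_i\big(\rho|X_i|+\kappa(1-2/e+\delta)k\big).\tag{7}$$
Some additive buyer receives nothing. Applying (1) to him shows that every price is at least $\alpha r\ge1/6$.

Let $Z$ consist of the $s$ cheapest items of $V$, and let $\tau$ be the highest price in $Z$. We claim that $\tau>(1+\delta)\rho$.

Suppose not. Then $1/6\le\tau\le(1+\delta)\rho$, so some $\lambda\in\Lambda$ satisfies $\lambda\rho\le\tau\le(1+\delta)\lambda\rho$. By Lemma 8, choose $\sigma$ with $\sigma(Z)=U$. One of the $s+1$ test buyers with parameters $(\lambda,\sigma)$, say $i$, holds no item of $Z$. He pays at least $\tau\ge\lambda\rho$ per item, so (7) gives
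$$f_i(X_i)-p(X_i)\le\lambda k\big(\kappa(1-2/e)+\delta\big).$$
On the other hand, $Z$ contains a set $Y$ of $k$ items with $\sigma(Y)=O$. It has $f_i(Y)\ge(1-\delta)\lambda k$ and $p(Y)\le(1+\delta)\lambda\rho k$. Hence
$$\alpha f_i(Y)-p(Y)\ge\lambda k(\alpha-\rho-2\delta).$$
Stability now implies $\alpha\le\rho+\kappa(1-2/e)+3\delta=\alpha_\kappa+3\delta$, contrary to the choice of $\delta$. This proves the claim.

Let $S$ be the set of sold items. All prices are positive, and items outside $Z$ cost more than $(1+\delta)\rho$. No buyer pays more than his value. Using (7) and $r\le\rho$, we get
$$(1+\delta)\rho\,(|S|-s)\le p(S)\le\sum_if_i(X_i)\le\rho|S|+n_0k.$$
By (6) and the choice of $Q$,
$$|S|\le\frac{2s+n_0k}{\delta\rho}\le\frac{3(L+3)Q^4}{\delta}<\frac{Q^5}{3}.$$
The welfare is at most $|S|$. It is therefore less than $Q^{5-d}\,\mathrm{OPT}\le m^{\eta-1}\mathrm{OPT}$. ∎

### Proof of Theorem 3

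By Lemmas 9 and 10, it suffices to show that exceptional sets of planted gadgets are hard to find.

Let $\beta=1-1/k$. For every integer $j\ge0$, Bernoulli's inequality gives $\beta^{j-k}\ge2-j/k$. Combining this with $(1-1/k)/e\le\beta^k\le1/e$, we obtain
$$k(1-\beta^j)\le\frac je+\Big(1-\frac2e\Big)k+1.\tag{8}$$

**Part (a).** Let $k\ge2/\delta$, $M=k^4$ and $h=\lfloor\delta k\rfloor$. Define
$$\omega(j)=\begin{cases}\beta^j,&0\le j\le h,\\ \beta^h\big(1-(j-h)/k\big),&h\le j\le k.\end{cases}$$
Then $\omega$ is decreasing and $0\le\omega(j)\le\beta^j$. For a uniformly random $k$-subset $O$ of $U$, let
$$g_O(T)=\min\Big\{k-h,\ k\big(1-\omega(|T\cap O|)\,\beta^{|T\setminus O|}\big)\Big\}.$$

Write $j=|T\cap O|$ and $y=|T\setminus O|$. The marginal value of the second expression in the minimum is $\beta^{\min\{j,h\}+y}$ for a new element of $O$, and $\omega(j)\beta^y$ for any other new element. Both lie in $[0,1]$ and are nonincreasing in $j$ and $y$. Truncation by a constant preserves monotone submodularity, so $g_O$ is a gadget. It is planted, because $g_O(O)=k-h$.

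Compare $g_O$ with $g_0(T)=\min\{k-h,\ k(1-\beta^{|T|})\}$. The two agree if $|T\cap O|\le h$. They also agree if $|T|\ge k^2$, since then $k\beta^{|T|}\le ke^{-k}\le h$ and both equal $k-h$. For a fixed $T$ with $|T|<k^2$,
$$\Pr\big[|T\cap O|>h\big]\le\binom{|T|}{h}\Big(\frac kM\Big)^h\le k^{-h}.$$
So $\Pr[g_O(T)\ne g_0(T)]\le k^{-h}$ for every fixed $T$. By (8), every exceptional set $T$ of $g_O$ has $g_O(T)\ne g_0(T)$.

Suppose that a pricing algorithm makes at most $J$ queries. Each of them can be answered with at most one query to the gadget. After the algorithm stops, query the $n_0$ sets $\sigma_i(X_i)$. By Lemma 10, a successful run includes a query on which $g_O$ and $g_0$ differ.

Until the first such query, the run coincides with the run on $g_0$ with the same random bits, whose queries do not depend on $O$. The success probability is thus at most $(J+n_0)k^{-h}$. Hence $J\ge\frac23k^h-n_0$. Since $m$ and $n_0$ are polynomial in $k$, we get $J\ge2^{m^{\Omega(1)}}$.

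**Part (b).** We use the following form of the hardness of maximum coverage (Feige 1998; Feige, Lovász and Tetali 2004).

> For every fixed $\nu>0$, given $D$-element subsets $C_0,\dots,C_{M-1}$ of a universe of size $kD$, it is NP-hard to distinguish two cases. *Yes:* some $k$ of the sets cover the universe. *No:* for every $j\le2k$, any $j$ of the sets cover at most a $1-(1-1/k)^j+\nu$ fraction of it.

Take $\nu=\delta/2$. We may assume $2/\delta\le k\le M$, since other instances can be decided in polynomial time. Let $g(T)=|\bigcup_{u\in T}C_u|/D$.

In the Yes case the gadget is planted. In the No case no set is exceptional. For $|T|\le2k$ this follows from (8) and $1+\nu k\le\delta k$. For $|T|>2k$ it follows from $g(T)\le k$. By Lemma 10, we can therefore distinguish the cases by running the pricing algorithm and testing whether some $\sigma_i(X_i)$ is exceptional.

It remains to write the valuations in the form (2). Let $\kappa=a_1/a_2$ with positive integers $a_1,a_2$. Give each test buyer his own customers: $(a_2-a_1)D$ private customers for each item, and $a_1$ copies of each element of the universe. Item $x$ wins its private customers and the copies of the elements of $C_{\sigma(x)}$, each with probability $1$. All other probabilities are $0$, and $\gamma_i=\lambda/(a_2D)$. An additive buyer has one private customer per item and $\gamma_i=r$. ∎

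### Proof of Theorem 4

Let $\Phi_i$ be the function of Lemma 1(c) for $f_i$. Choose a partition $\mathbf X$ of $V$ that maximizes $\sum_i\Phi_i(X_i)$, and set $p(x)=b_j(x,X_j)\ge0$ for $x\in X_j$.

Moving $x\in X_j$ to another buyer $i$ changes the objective by $b_i(x,X_i)-p(x)$. Hence $b_i(x,X_i)\le p(x)$ for all $i$ and $x$, with equality when $x\in X_i$. The two inequalities of the theorem now follow from Lemma 1(a) and (b).

Let $(O_i)$ be a partition of maximum welfare. Summing the first inequality over $i$, with $Y=O_i$, gives
$$\sum_if_i(X_i)-p(V)\ge\alpha_\kappa\mathrm{OPT}-p(V).$$
This is the welfare bound. Summing the second inequality gives the profit bound. ∎

### Proof of Theorem 5

*Running time.* Suppose that all estimates have error at most $\theta$. By Lemma 1(c), each move increases $r|X_0|+\sum_{i\in N}\Phi_i(X_i)$ by more than $\theta$. This quantity lies in $[0,m\mu]$, because all bids lie in $[0,\mu]$. So there are at most $m\mu/\theta=20nm^2/\xi^2$ moves. We abort if this number is exceeded.

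Each bid is the mean of a random variable in $[0,\mu]$ that can be sampled with two value queries. By Hoeffding's inequality, $O\big((\mu/\theta)^2\log(nm/(\varepsilon\zeta))\big)$ fresh samples per estimate make all estimates accurate with probability at least $1-\zeta$. For valuations (2), the expectation in (3) is the explicit polynomial
$$\gamma_i\sum_wq_i(x,w)\prod_{y\in X\setminus x}\big(1-t\,q_i(y,w)\big),$$
so the estimates can be computed deterministically.

From now on, assume that the estimates are accurate, and let $X_0,\dots,X_n$ be the bundles before step 5. For $x\in X_j$, put $\hat p(x)=\tilde b_j(x)+4\theta$, so that $p=(1-\xi)^2\hat p$. The stopping rule gives
$$b_i(x,X_i)\le\hat p(x)\le b_j(x,X_j)+\xi r\qquad(i\in N\cup\{0\},\ x\in X_j).\tag{9}$$
Taking $i=0$ shows that $\hat p(x)\ge r$. Hence
$$(1-\xi)\,\hat p(x)\le b_j(x,X_j)\qquad(x\in X_j).\tag{10}$$

*Welfare.* Let $W=\sum_{i\in N}f_i(X_i)$ and $I_i=f_i(X_i)-b_i(X_i,X_i)$. By Lemma 1 and (9),
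$$I_i\ge0\qquad\text{and}\qquad I_i\ge\alpha_\kappa f_i(Y)-\hat p(Y)\quad(Y\subseteq V).\tag{11}$$
Also, (9) gives $\hat p(V)\le\sum_{i\in N}b_i(X_i,X_i)+2rm$. Sum (11) over a partition of maximum welfare. Since $\mu\le\mathrm{OPT}$, we obtain
$$W\ge\alpha_\kappa\mathrm{OPT}-2rm\ge(\alpha_\kappa-\xi/2)\,\mathrm{OPT}\ge\mu/4.$$
Step 5 does not decrease the welfare.

*Stability.* By (10) and (11), every $i\in N$ and $Y\subseteq V$ satisfy
$$\begin{aligned}f_i(X_i)-p(X_i)&\ge\xi f_i(X_i)+(1-\xi)I_i\\&\ge\xi f_i(X_i)+(1-\xi)^2I_i\\&\ge\xi f_i(X_i)+(\alpha_\kappa-\varepsilon)f_i(Y)-p(Y).\end{aligned}$$
The buyer chosen in step 5 has $f_i(X_i)\ge\mu/(4n)$. By (10), his extra payment is
$$p(X_0)\le rm=\frac{\xi\mu}{4n}\le\xi f_i(X_i),$$
and his value does not decrease. So the output is $(\alpha_\kappa-\varepsilon)$-stable and clears the market.

*Profit.* By (9) and Lemma 1(b),
$$p(V)\ge(1-\xi)^2\sum_{i\in N}b_i(X_i,X_i)\ge(1-\xi)^2\rho_\kappa W\ge(\alpha_\kappa\rho_\kappa-\varepsilon)\,\mathrm{OPT}.\qquad∎$$

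### Proof of Corollary 6

Take $(p,\mathbf X)$ from Theorem 4, and let $u_i=f_i(X_i)-p(X_i)\ge0$. Define
$$f_i'(Y)=\frac1{\alpha_\kappa}\min\{f_i(Y),\ u_i+p(Y)\}.$$
This function is monotone and vanishes at $\emptyset$. Stability gives $u_i+p(Y)\ge\alpha_\kappa f_i(Y)$, so $f_i\le f_i'\le f_i/\alpha_\kappa$.

At prices $p/\alpha_\kappa$, every bundle has utility at most $u_i/\alpha_\kappa$ under $f_i'$, and $X_i$ attains this value. All items are sold, so $(p/\alpha_\kappa,\mathbf X)$ is a Walrasian equilibrium. ∎
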